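# Branch and Bound for a Sum of Sigmoids: Tight Bounds with Few Constraints and High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Udell and Boyd showed that branch and bound with concave envelopes maximizes a sum of $n$ sigmoidal functions under $m<n$ linear constraints, to accuracy $\epsilon$, with $O(m/\epsilon)^n$ subproblems. They asked whether this bound can be improved, and whether the method can be made to converge finitely. We study the best possible splitting rule, for 1-Lipschitz functions on $[0,1]$. For fixed $m$, $n\ge 2m$ and $\epsilon\le\min\{n^{-2m-5},10^{-6}/m\}$, the worst-case number of subproblems is

$$\Theta\left(2^n (n/\epsilon)^{m/2}\right).$$

The lower bound holds for every rule that splits rectangles, and shows that no such rule always converges finitely. The upper bound comes from a new rule, based on a strengthening of the Shapley–Folkman bound for sigmoidal functions. We also show that for any fixed $n\geq 2$ and $m\ge1$, the optimal exponent of $1/\epsilon$ is $\frac12\min\{m,\lfloor n/2\rfloor\}$.

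## 1 Introduction

### 1.1 Overview

A function of one variable is *sigmoidal* if it is convex up to some point and concave afterwards. Udell and Boyd (2015) proposed a branch and bound method for maximizing sums of such functions, and gave two guarantees for it. The first is that the error of a single relaxation is governed by the number $m$ of linear constraints. The second is a bound on the number of subproblems, which has degree $n$ in $1/\epsilon$ however small $m$ is. Their paper ends by asking whether the first guarantee can improve the second any further, and whether exact convergence in finitely many steps can be arranged.

We answer both questions for methods that keep their relaxation but may split rectangles in any way. The exponent $n$ can be lowered to $m/2$, and for $n\ge2m$ it can be lowered no further. For fixed $m$ and polynomially small $\epsilon$, we determine the worst-case number of subproblems up to a constant factor. It is $2^n(n/\epsilon)^{m/2}$.

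Each factor has a meaning. Our rule decides for every variable whether it is low or high, which gives $2^n$ patterns. It then locates at most $m$ variables accurately. There are about $n^m$ ways to choose these variables and $\epsilon^{-m/2}$ ways to locate them. Finally, pruning leaves only a fraction $O(n^{-m/2})$ of these possibilities.

Why should $m$ accurate variables suffice? An extreme solution of a relaxation has at most $m$ coordinates with positive error, but once these are refined the error can move to other coordinates. The main observation (Lemma 3) is that each variable confined deep inside its convex region pays for the error of one other coordinate. After $m$ variables have been confined in the right order, the rest need no further splitting.

### 1.2 Outline

We fix the model in §2 and review earlier work in §3. The results are stated in §4. In §5 we describe the splitting rule and prove a first upper bound, and §6 lists open questions. Appendix A proves the lower bound, Appendix B proves the matching upper bound, and Appendix C treats problems with many constraints.

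## 2 Problem definition

We study the problem

$$\begin{array}{ll}\text{maximize} & F(x)=\sum_{i=1}^n f_i(x_i)\\ \text{subject to} & Ax\in K,\quad x\in[0,1]^n.\end{array}\tag{1}$$

Here $A\in\mathbf R^{m\times n}$ has columns $A_1,\dots,A_n$, with $m\geq1$. The set $K$ is a product of $m$ closed intervals, possibly unbounded, so both equalities and inequalities are allowed. Each $f_i$ is 1-Lipschitz, convex on $[0,z_i]$ and concave on $[z_i,1]$. Every linearly constrained sigmoidal program takes this form after rescaling. We assume that the feasible set $\mathcal C$ is nonempty, and write $p^\star$ for the optimal value.

**Nonconvexity.** For a closed interval $I$, let $\hat f_i$ be the concave envelope of $f_i$ on $I$, and let

$$\rho_i(I)=\max_{t\in I}\big(\hat f_i(t)-f_i(t)\big).$$

We write $\rho_i[a,b]$ when $I=[a,b]$, and drop the index when only one function is involved. The nonconvexity $\rho(I)$ is the largest amount by which a chord within $I$ lies above the graph. It is therefore monotone under inclusion and continuous in the endpoints. It is at most the oscillation of $f-\ell$ on $I$, for any affine $\ell$.

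**Certificates.** For a rectangle $Q=I_1\times\dots\times I_n\subseteq[0,1]^n$, let

$$U(Q)=\max\Big\{\sum_i\hat f_i(x_i)\;:\;x\in\mathcal C\cap Q\Big\},$$

with envelopes taken on the sides $I_i$, and $U(Q)=-\infty$ if $\mathcal C\cap Q$ is empty.

An *$\epsilon$-certificate* is a finite binary tree of rectangles with root $[0,1]^n$, in which each internal node is split along one coordinate and each leaf satisfies $U(Q)\le p^\star+\epsilon$. Any run of branch and bound that closes the gap to $\epsilon$ produces one, however it selects nodes, splits them, or finds feasible points.

Let $N(n,m,\epsilon)$ be the number of leaves of the smallest $\epsilon$-certificate, maximized over all instances of (1). A tree with $N$ leaves corresponds to $2N-1$ convex subproblems. As in Udell and Boyd (2015), we count subproblems and do not charge for univariate computations.

## 3 Related work

**Branch and bound.** Rectangular branch and bound for separable problems goes back to Falk and Soland (1969). Hübner et al (2025) give a recent convergent version for piecewise linear objectives. For separable concave minimization, finite variants are known (Shectman and Sahinidis 1998, Al-Khayyal and Sherali 2000). Work on the cluster problem (Du and Kearfott 1994, Kannan and Barton 2017) estimates the number of boxes near an optimum from local growth conditions, which we do not assume.

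The closest result to ours is that of Udell and Boyd (2015, §8). In our normalization it bounds the number of subproblems by $2(\lceil 2m/\epsilon\rceil+1)^n$ for $m<n$. A convex Lipschitz function can be approximated within $r$ by $O(r^{-1/2})$ chords (see Rote 1992), so a full grid gives the exponent $n/2$. We know of no earlier worst-case bound for these trees whose exponent depends only on $m$.

**Duality gaps.** Bounds of Shapley–Folkman type control the error of one relaxation (Aubin and Ekeland 1976, Udell and Boyd 2014). For refinements and algorithms, see Bi and Tang (2016) and Dubois-Taine and d'Aspremont (2024). Lemma 3 uses the same extreme point argument, with some intervals enlarged beyond the current rectangle. Enumerating a few most significant variables first is an idea familiar from knapsack approximation schemes (Frieze and Clarke 1984).

**Lower bounds.** Exponential lower bounds for integer programs begin with Jeroslow (1974); see Dey et al (2021) for general branching. Our example uses a cardinality constraint, as Jeroslow's does. An added concave variable turns it into a continuum of hard problems, and the work lies in showing that the two sources of difficulty multiply.

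**Anticoncentration.** A hyperplane in general position cuts $O(2^n\sqrt n)$ edges of the $n$-cube (O'Neil 1971), a relative of the Littlewood–Offord inequality (Erdős 1945). This is the model for our factor $2^nn^{m/2}$. Our estimate uses the Fourier method of Esseen (1968) and Halász (1977).

## 4 Complexity

**A hard instance.** Let $n\ge2m$. Divide the variables into $m$ blocks of sizes $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. In a block of size $k+1$, set $s=\lfloor (k-1)/2\rfloor$ and take the allocation problem

$$\begin{array}{ll}\text{maximize}&\frac12\left(x_1^2+\dots+x_k^2+2y-y^2\right)\\ \text{subject to}& x_1+\dots+x_k+y\le s+1,\quad (x,y)\in[0,1]^{k+1}.\end{array}\tag{2}$$

The full objective is the sum over blocks. Every term is increasing, and the instance does not depend on $\epsilon$.

**Theorem 1.** *Let $n\ge2m$ and $0<\epsilon\le10^{-6}/m$. Any family of rectangles $Q$ with $U(Q)\le p^\star+\epsilon$ that covers the feasible set of this instance has at least*

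$$2^n\left(\frac{10^{-8}}{m^{3/2}}\,\min\left\{\sqrt{\frac n\epsilon},\ \frac1{\epsilon\sqrt n}\right\}\right)^m$$

*members. The same bound therefore holds for $N(n,m,\epsilon)$.*

Letting $\epsilon\to0$ shows that no finite family certifies the exact optimum, even for $n=2$ and $m=1$. So no change to node selection, rectangular splitting or the search for feasible points can ensure finite convergence.

**Upper bounds.** The exponent $m/2$ can be reached without looking at the constraints.

**Theorem 2.** *Let $m\le n$ and $0<\epsilon\le1$. There is a tree, depending only on $f_1,\dots,f_n$, $m$ and $\epsilon$, that is an $\epsilon$-certificate for every choice of $A$ and $K$ and has at most*

$$2^n\left(\frac{7n}{\sqrt{m\epsilon}}\right)^m$$

*leaves.*

Pruning gives the right power of $n$. Throughout, $C_m$ and $O_m(\cdot)$ involve constants that depend only on $m$.

**Theorem 3.** *For $m\le n$ and $0<\epsilon\le1$,*

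$$N(n,m,\epsilon)\le C_m\,2^n\left((n/\epsilon)^{m/2}+n^{(m+1)^2}\right).$$

**Corollary 1.** *Let $n\ge2m$ and $0<\epsilon\le10^{-6}/m$. Then*

$$\log_2N(n,m,\epsilon)=n+\frac m2\log_2\frac1\epsilon+O(m\log n),$$

*with an absolute implied constant. If also $\epsilon\le n^{-2m-5}$, then*

$$N(n,m,\epsilon)=\Theta_m\left(2^n(n/\epsilon)^{m/2}\right).$$

*Proof.* The minimum in Theorem 1 is at least $(n\epsilon)^{-1/2}$, so Theorems 1 and 2 give the first claim. If $\epsilon\le n^{-2m-5}$, the minimum equals $\sqrt{n/\epsilon}$, and $(n/\epsilon)^{m/2}\ge n^{m^2+3m}\ge n^{(m+1)^2}$. Theorems 1 and 3 give the second claim. □

**Many constraints.** The exponent stops growing once $m$ reaches $\lfloor n/2\rfloor$.

**Theorem 4.** *For fixed $n\ge2$ and $m\ge1$, as $\epsilon\to0$,*

$$N(n,m,\epsilon)=\Theta\left(\epsilon^{-\min\{m,\lfloor n/2\rfloor\}/2}\right).$$

**From certificates to algorithms.** The upper bounds can be attained without knowing $p^\star$. Each proof prescribes its splits in advance. At each leaf, either $U(Q)<p^\star$, or the relaxed solution yields a feasible point of value at least $U(Q)-\epsilon$ after at most one linear program. A method that always selects the rectangle with the highest upper bound never selects a leaf of the first kind, and stops when it selects one of the second kind.

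## 5 Method

**Grids.** Fix one function $f$ with inflection point $z$. An interval $[a,b]$ with positive nonconvexity has an interior point $t$ with $\rho[a,t]=\rho[t,b]$, by continuity. Fix one such *balanced point* for each interval.

For $r>0$, start from $[0,z]$ and repeatedly cut every interval of nonconvexity greater than $r$ at its balanced point. Call the resulting grid $P_r$, and its closed intervals *cells*. If $r\le D$, then $P_r$ refines $P_D$.

**Lemma 1.** *The grid $P_r$ has at most $\max\{1,\sqrt{2/r}\}$ cells. If $r\le D$, a closed interval $J\subseteq[0,z]$ with $\rho(J)\le D$ meets at most*

$$\min\left\{16D/r,\ \ 16+24D^{1/4}r^{-1/2}\right\}$$

*cells of $P_r$.*

*Proof.* Suppose an interval arising in the construction contains at most $\nu$ nonoverlapping subintervals of nonconvexity greater than $r$. Of the two parts of a balanced cut, either both are cut again or neither is. So the intervals that are cut form a full binary tree, and every finite full subtree of it has at most $\nu$ leaves. The tree is therefore finite, and produces at most $\max\{1,2\nu\}$ cells.

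A convex function whose slope rises by $\Delta$ over an interval of length $\lambda$ has nonconvexity at most $\lambda\Delta/4$ there. Applying this to the subintervals and using Cauchy–Schwarz gives

$$\nu\le\sqrt{\lambda\Delta/(4r)}.\tag{3}$$

With $\lambda\le1$ and $\Delta\le2$, this proves the first claim.

Now let $I$ be a cell of $P_D$, and let $g$ be $f$ minus its chord over $I$. Then $g$ is convex with values in $[-D,0]$, so its total variation is at most $2D$. Hence $\nu\le2D/r$.

Also, the slopes of $g$ lie in $[-\sqrt D,\sqrt D]$ at distance more than $\sqrt D$ from both ends of $I$. So $I$ divides into at most three parts, each with $\lambda\Delta\le2\sqrt D$. At most two subintervals straddle the divisions, and (3) gives $\nu\le2+3D^{1/4}r^{-1/2}$.

It remains to show that $J$ meets at most four cells of $P_D$. The cut points of $P_D$ form a binary search tree. So if an interval contains cut points, one of them is an ancestor of all the others. Let $t_0$ be this point for $J$, and $t_1$ this point for $J\cap(t_0,\infty)$, if they exist.

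The interval cut at $t_1$ has left endpoint $t_0$. Since $\rho[t_0,t_1]\le D$ and the cut is balanced, neither of its parts is cut again. Thus $t_1$ is the only cut point of $J$ to the right of $t_0$. The same holds on the left, so $J$ contains at most three cut points. □

**Depth.** Let $I=[a,b]\subseteq[0,z]$ with $a<b$. Let $\ell_I$ be the affine function that agrees with $f$ at $a$ and $b$, which is the envelope of $f$ on $I$. Define

$$g_I=f-\ell_I+\rho(I),\qquad \operatorname{depth}(I)=\min\{\rho[0,b],\ \rho[a,1]\}.$$

**Lemma 2.** *We have $g_I(\alpha)\ge\rho[\alpha,b]$ for $0\le\alpha\le a$, and $g_I(\beta)\ge\rho[a,\beta]$ for $b\le\beta\le z$. Moreover, there is a point $w\in[z,1]$ such that $g_I\ge0$ on $[0,w]$ and*

$$\min\{g_I(0),g_I(w)\}\ge\operatorname{depth}(I).$$

*Proof.* On $[0,z]$ the function $g_I$ is convex, with $g_I(a)=g_I(b)$ and minimum $0$. So it takes values in $[0,g_I(\alpha)]$ on $[\alpha,b]$, and in $[0,g_I(\beta)]$ on $[a,\beta]$. This proves the first claim, including $g_I(0)\ge\rho[0,b]$.

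Let $w$ maximize $g_I$ on $[z,1]$. By concavity, $g_I$ is nondecreasing on $[z,w]$ and nonincreasing on $[w,1]$. Hence $0\le g_I\le g_I(w)$ on $[a,w]$. The function equal to $g_I(w)$ on $[a,w]$ and to $g_I$ on $[w,1]$ is a concave majorant of $g_I$ on $[a,1]$. Therefore $\rho[a,1]\le g_I(w)$. □

**Bound.** The next lemma reduces to the usual error bound $m\tau$ when $B$ is empty. Each deep side recovers $\tau$ of that loss.

**Lemma 3.** *Let $Q=I_1\times\dots\times I_n$ meet $\mathcal C$, let $\tau\ge0$, and let $B\subseteq\{1,\dots,n\}$. Suppose that $I_i$ is a nondegenerate subinterval of $[0,z_i]$ of depth at least $\tau$ for $i\in B$, and that $\rho_i(I_i)\le\tau$ for $i\notin B$. Then some $y\in\mathcal C$ satisfies*

$$F(y)\ge U(Q)-\sum_{i\in B}\rho_i(I_i)+(|B|-m)\tau.$$

*Proof.* Let $x$ attain $U(Q)$. For each $i$ we choose an interval $W_i\ni x_i$ and an affine function $\lambda_i$.

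- For $i\in B$, take $W_i=[0,w]$ from Lemma 2, and $\lambda_i=\ell_{I_i}-\rho_i(I_i)$.
- For $i\notin B$, take an interval $W_i\subseteq I_i$, possibly a point, on which $\hat f_i$ is affine and at whose endpoints $\hat f_i=f_i$. Let $\lambda_i=\hat f_i$ on $W_i$.

Let $y$ be a vertex of the polytope $\{y\in\prod_iW_i: Ay=Ax\}$ that maximizes $\sum_i\lambda_i(y_i)$. Then $y\in\mathcal C$, and

$$\sum_i\lambda_i(y_i)\ge\sum_i\lambda_i(x_i)=U(Q)-\sum_{i\in B}\rho_i(I_i).$$

At an endpoint of $W_i$, the difference $f_i-\lambda_i$ is at least $\tau$ for $i\in B$ and is $0$ for $i\notin B$. Elsewhere in $W_i$, it is at least $0$ and $-\tau$, respectively. A vertex has at most $m$ coordinates that are not endpoints. Hence $\sum_i(f_i-\lambda_i)(y_i)\ge|B|\tau-m\tau$. □

The point $y$ is found by one linear program, and it may lie outside $Q$.

**Branch.** For each $i$, choose $c_i\in[0,z_i]$ with $\rho_i[0,c_i]=\rho_i[c_i,1]$. Such a point exists because $\rho_i[0,0]=\rho_i[z_i,1]=0$. First split every coordinate at $c_i$, skipping splits at an endpoint. This gives at most $2^n$ rectangles, which we call *patterns*.

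Next fix, for each $i$, a grid on $[0,z_i]$ that has $c_i$ as a grid point. Every side of a rectangle will be labelled *inner* or *outer*. An inner side is a grid cell. An outer side is $[0,b]$ with $b\le c_i$, or $[a,1]$ with $a\ge c_i$, where $a$ or $b$ is a grid point. All sides of a pattern are outer.

The following procedure requires that every grid cell have nonconvexity at most $\tau$.

> **Algorithm 1** $\operatorname{Peel}(Q,k,\tau)$
>
> 1. **stop** if $Q$ has $k$ inner sides, or if every outer side has nonconvexity at most $\tau$.
> 2. **select** an outer side of largest nonconvexity, say in coordinate $i$.
> 3. **split** off its cell nearest to $c_i$. This cell is an inner side of one child, and the remainder is an outer side of the other.
> 4. **repeat** on both children.

Call a rectangle *ordered* if the depth of each inner side is at least the nonconvexity of each outer side.

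**Lemma 4.** *If $Q$ is ordered, so is every rectangle produced by $\operatorname{Peel}(Q,k,\tau)$. Every new inner side has depth greater than $\tau$. Distinct leaves have distinct sets of inner sides.*

*Proof.* Suppose $[a,b]$ is split off from $[0,b]$, where $b\le c$. Then

$$\rho[0,b]\le\rho[0,c]=\rho[c,1]\le\rho[a,1].$$

So the depth of $[a,b]$ is $\rho[0,b]$. This is the largest nonconvexity of an outer side, and it exceeds $\tau$. The same argument applies on the right. Outer sides only shrink, which gives the first two claims.

At each split, the new cell is an inner side in every descendant of one child and in no descendant of the other. This gives the last claim. □

**Convergence.** We can now prove the first upper bound.

*Proof of Theorem 2.* Let $r=\epsilon/m$, use the grids $P_r$ with $c_i$ added, and run $\operatorname{Peel}(Q,m,r)$ on every pattern $Q$.

At a feasible leaf, apply Lemma 3 with $B$ the set of inner coordinates. If $|B|=m$, take $\tau$ to be the smallest depth of an inner side. If $|B|<m$, take $\tau=r$. By Lemma 4 the hypotheses hold in both cases, and we obtain

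$$p^\star\ge F(y)\ge U(Q)-mr=U(Q)-\epsilon.$$

By Lemma 1, each grid has at most $M=(1+\sqrt2)\sqrt{m/\epsilon}$ cells. A leaf is determined by its pattern and its inner sides, so the number of leaves is at most

$$2^n\sum_{j\le m}\binom njM^j\le2^n\left(\frac{enM}m\right)^m\le2^n\left(\frac{7n}{\sqrt{m\epsilon}}\right)^m.\qquad\square$$

**Pruning.** For Theorem 3 we peel twice, so that most rectangles are discarded before they are finely divided. Set

$$\tau=n^{-2m},\qquad R=\frac{\tau}{m+2},\qquad r=\frac\epsilon m.$$

If $r\ge R$, Theorem 2 already gives $O_m(2^nn^{m^2+m})$ leaves, which proves Theorem 3 in that case. So assume $r<R$.

If $\rho_i[0,c_i]\le\tau$, put $\alpha_i=\beta_i=c_i$. Otherwise let $\alpha_i$ be the largest point with $\rho_i[0,\alpha_i]=\tau$, and $\beta_i$ the smallest point with $\rho_i[\beta_i,1]=\tau$. In that case $\alpha_i<c_i<\beta_i<z_i$. The *coarse* and *fine* grids are $P_R$ and $P_r$, each with $\alpha_i,c_i,\beta_i$ added.

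1. Run $\operatorname{Peel}(Q,m+1,\tau)$ on every pattern, using the coarse grids. Call a leaf of this stage *live* if $U(Q)\ge p^\star$.
2. Split the inner sides of each live leaf into fine cells. Run $\operatorname{Peel}(Q,m,r)$ on each resulting rectangle, using the fine grids.

Appendix B shows that this tree is an $\epsilon$-certificate of the size claimed in Theorem 3.

## 6 Conclusion and future work

With envelope relaxations, $m$ linear constraints and $n\ge2m$, the best possible exponent of $1/\epsilon$ is $m/2$, and the best possible base of the exponential in $n$ is $2$ for fixed $m$. At high accuracy the polynomial factor is $n^{m/2}$. Three questions remain.

**Moderate accuracy.** For fixed $m$ and $\epsilon>n^{-2m-5}$, our bounds can differ by a power of $n$. What is the right power when $\epsilon$ is a small constant?

**The original rule.** Theorem 1 applies to the rule of Udell and Boyd, which splits at the relaxed solution or the inflection point. Our upper bounds are for different rules. Does their rule attain the same order?

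**Other relaxations.** Theorem 1 does not cover bounds that convexify the objective jointly with the constraints. How much can those save?

## A Proof of the lower bound

We prove Theorem 1 by placing a measure on nearly optimal points, and showing that each rectangle in the family has small measure. We drop the factor $\frac12$ from (2), so the tolerance becomes $2\epsilon$.

**Optimal value.** Each block has optimal value $s+1$. Indeed, the objective is increasing, so we may take the budget to be tight. For fixed $y$, the convex function $\sum_jx_j^2$ is then maximized at a vertex, where it equals $s+(1-y)^2$. Adding $2y-y^2$ gives $s+1$.

**Test points.** Put

$$\theta=\frac1{500m},\qquad\Omega=200\epsilon,\qquad\eta=5\theta\Omega=\frac{2\epsilon}m.$$

The assumption on $\epsilon$ gives $\Omega\le\theta/2$.

In one block, choose a pair $(S,i)$ with $S\subseteq\{1,\dots,k\}$, $|S|=s$ and $i\notin S$. Let $Z$ be the set of remaining indices, and $\zeta=|Z|=\lceil(k-1)/2\rceil$. A *test point* has

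$$x_j=1\ \ (j\in S),\qquad x_i=t\in[\theta,2\theta],\qquad x_j\in[0,\Omega/\zeta]\ \ (j\in Z),\qquad y=1-t-\omega,$$

where $\omega=\sum_{j\in Z}x_j\le\Omega$. It is feasible. The terms outside $Z$ contribute

$$s+t^2+1-(t+\omega)^2\ge s+1-\eta\tag{4}$$

to the objective, and the terms in $Z$ are nonnegative.

We use counting measure on $(S,i)$, Lebesgue measure on $t$, and the uniform probability measure on $x_Z$. The total mass is

$$\theta k\binom{k-1}s\ge\frac{\theta k\,2^{k-1}}{\sqrt{2k}}\ge\frac{\theta\sqrt k\,2^{k+1}}6.\tag{5}$$

For the whole instance we take the product measure over blocks.

**Mass of one rectangle.** Let $Q$ be a rectangle in the family that contains a test point. The bound $U(Q)$ is a sum over blocks, and by (4) each summand is at least the optimum of its block minus $\eta$. So each summand exceeds the optimum of its block by at most

$$2\epsilon+(m-1)\eta=4\epsilon-\eta.\tag{6}$$

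Fix a block, and write $[l_j,u_j]$ for the side belonging to $x_j$. On this side, the envelope of $x_j^2$ exceeds $x_j^2$ by $(x_j-l_j)(u_j-x_j)$. By (4) and (6), every test point in the rectangle satisfies

$$(t-l_i)(u_i-t)\le4\epsilon.$$

For given $i$, the possible values of $t$ thus have measure at most $4\sqrt\epsilon$. If $u_i-l_i\ge\theta/2$, they have measure at most $32\epsilon/\theta$.

There are two kinds of pairs $(S,i)$ with test points in the rectangle.

*Pairs with $u_j<1$ for all $j\in Z$.* Here $S=\{j\ne i:u_j=1\}$, so there is at most one pair for each $i$. If side $i$ meets $[0,\theta/2]\cup\{1\}$, its length is at least $\theta/2$. If it does not, every test point in the rectangle uses this index $i$. These pairs therefore contribute mass at most $4\sqrt\epsilon+32k\epsilon/\theta$.

*Pairs with $u_{j_0}=1$ for some $j_0\in Z$.* Given a test point in the rectangle, let $\delta=\sum_{j\in Z}(x_j-l_j)$. Lower each $x_j$, $j\in Z$, to $l_j$, and then raise $x_{j_0}$ by $\delta$. The new point is feasible and lies in the rectangle.

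The envelope on side $j_0$ has slope $1+l_{j_0}\ge1$. So the relaxed value of the new point is at least $s+1-\eta+\delta$, and (6) forces $\delta\le4\epsilon$. The probability that $x_Z\ge l_Z$ and $\delta\le4\epsilon$ is at most

$$\frac{(4\epsilon\zeta/\Omega)^\zeta}{\zeta!}\le\left(\frac e{50}\right)^\zeta\le16^{-\zeta}.$$

There are at most $k2^{k-1}\le4^{k-1}\le16^\zeta$ pairs in all. So pairs of the second kind contribute mass at most $4\sqrt\epsilon$.

Since $k\le n/m$, the mass of the rectangle in this block is at most

$$8\sqrt\epsilon+32k\epsilon/\theta\le8\sqrt\epsilon\,\big(1+2000\,n\sqrt\epsilon\big).\tag{7}$$

**Number of rectangles.** We also have $k\ge n/(3m)$. The ratio of (5) to (7) is therefore at least

$$2^{k+1}\,\frac{\sqrt{n/(3m)}}{24000\,m\sqrt\epsilon\,(1+2000\,n\sqrt\epsilon)}\ \ge\ 2^{k+1}\,\frac{10^{-8}}{m^{3/2}}\min\left\{\sqrt{\frac n\epsilon},\frac1{\epsilon\sqrt n}\right\}.$$

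The family covers all test points, so its size is at least the product of these ratios over the blocks. The block sizes $k+1$ sum to $n$, which proves Theorem 1. □

## B Convergence proof with pruning

We analyze the two-stage tree of §5, keeping its notation.

**Correctness.** Consider a feasible first-stage leaf with $m+1$ inner sides. Their smallest depth exceeds $\tau$, so Lemmas 3 and 4 give

$$p^\star\ge U(Q)-(m+1)R+\tau>U(Q).$$

A live leaf therefore has at most $m$ inner sides. These are coarse cells within $[\alpha_i,\beta_i]$, and each of its outer sides is exactly $[0,\alpha_j]$ or $[\beta_j,1]$.

Every fine cell within $[\alpha_i,\beta_i]$ has depth at least $\tau>r$. So the second peeling starts from ordered rectangles. As in the proof of Theorem 2, each of its feasible leaves yields a feasible point of value at least $U(Q)-\epsilon$. The tree is thus an $\epsilon$-certificate.

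To count its leaves we need two lemmas.

**Anticoncentration.** We use Esseen's inequality in the following form (Esseen 1968; see Tao and Vu 2006, Chapter 7). For any random vector $X\in\mathbf R^m$ and any $y\in\mathbf R^m$,

$$\mathbf{Prob}\big(\|X-y\|_\infty\le10m\big)\le C_m\int_{\|\theta\|_2\le1}\big|\mathbf E\,e^{\mathrm i\theta^TX}\big|\,d\theta.\tag{8}$$

If $(v_i)_{i\in B}$ is a basis of $\mathbf R^m$, let $\|\cdot\|_B$ denote the maximum norm of the coordinates in that basis.

**Lemma 5.** *Given at most $n$ nonzero vectors $v_j\in\mathbf R^m$, there are positive integers $k_j$ with $\sum_jk_j^{-1/2}\le2\sqrt{mn}$ and the following property. Let $B$ index a basis, let $J$ contain all but at most $h$ of the indices, and let $d_j\ge1$. For independent uniform bits $\xi_j$ and any $y\in\mathbf R^m$,*

$$\mathbf{Prob}\Big(\Big\|\sum_{j\in J}\xi_jd_jv_j-y\Big\|_B\le10m\Big)\le C_m(m+h)^{m/2}\prod_{i\in B}k_i^{-1/2}.$$

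*Proof.* Remove the vectors in layers. Each layer is a basis of the span of the remaining vectors, chosen among them to have maximum volume. Let $k_j$ be the number of the layer containing $v_j$. Layers have at most $m$ members, which gives the bound on $\sum_jk_j^{-1/2}$. By Cramer's rule, each vector is a linear combination of any earlier layer, with coefficients in $[-1,1]$.

Change coordinates and relabel so that the basis $B$ is $e_1,\dots,e_m$, with $k_1\ge\dots\ge k_m$. Put

$$N_s=\left\lfloor\frac{\max\{k_s-1-h,0\}}m\right\rfloor,\qquad\text{so that}\quad k_s\le(m+h)(N_s+1).$$

At least $mN_s$ layers precede layer $k_s$ and have all their indices in $J$. Choosing in the order $s=m,\dots,1$, we find disjoint sets $L_s$ of such layers with $|L_s|=N_s$. The indices with $N_s\ge1$ form an initial segment $1,\dots,s_0$.

For a layer $\kappa$, let $\phi_\kappa(\theta)$ be the product of $|\cos(d_jv_j^T\theta/2)|$ over its members. By the inequality of arithmetic and geometric means, the integrand in (8) is at most

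$$\prod_{s\le s_0}\prod_{\kappa\in L_s}\phi_\kappa\le\prod_{s\le s_0}\frac1{N_s}\sum_{\kappa\in L_s}\phi_\kappa^{N_s}.$$

So it suffices to bound the integral of $\prod_{s\le s_0}\phi_{\kappa_s}^{N_s}$ for each choice of $\kappa_s\in L_s$.

We successively choose a vector $v_{j_s}$ in layer $\kappa_s$ at distance at least $m^{-3/2}$ from the span of $v_{j_1},\dots,v_{j_{s-1}}$. To do so, take a unit vector $u\in\operatorname{span}(e_1,\dots,e_s)$ orthogonal to that span. Some $i\le s$ has $|u_i|\ge m^{-1/2}$. Since $\kappa_s<k_s\le k_i$, the vector $e_i$ is a combination of layer $\kappa_s$ with coefficients in $[-1,1]$. Hence some member $v$ of that layer has $|v^Tu|\ge m^{-3/2}$, as required.

Keep only the factor belonging to $v_{j_s}$ in each $\phi_{\kappa_s}$. In the orthonormal coordinates given by Gram–Schmidt, its argument is $\gamma_s\theta_s$ plus a linear function of $\theta_1,\dots,\theta_{s-1}$, where $|\gamma_s|\ge m^{-3/2}/2$. Enlarge the ball to a cube in these coordinates, and integrate in the order $s=s_0,\dots,1$, using

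$$\int_{-1}^1|\cos(\gamma t+b)|^N\,dt=O\left(\frac{1+1/|\gamma|}{\sqrt{N+1}}\right).$$

The result is at most $C_m\prod_{s\le m}(N_s+1)^{-1/2}$, which proves the lemma. □

**Few patterns are live.** Let $D=(m+1)\tau$. Call a coarse cell $I\subseteq[\alpha_i,\beta_i]$ *good* if $g_I(\alpha_i)\ge D$ and $g_I(\beta_i)\ge D$. Put $v_j=(\beta_j-\alpha_j)A_j$, and take the integers $k_j$ from Lemma 5 for the nonzero $v_j$.

Fix a set $B$ of $m$ coordinates and a good cell $I_i$ for each $i\in B$. For a bit vector $\sigma=(\sigma_j)_{j\notin B}$, let $Q_\sigma$ have sides $I_i$ for $i\in B$. For $j\notin B$, its side is $[0,\alpha_j]$ if $\sigma_j=0$ and $[\beta_j,1]$ if $\sigma_j=1$. Let $G=\{\sigma:U(Q_\sigma)\ge p^\star\}$.

**Lemma 6.** *If $G$ is nonempty, then $(v_i)_{i\in B}$ is a basis and*

$$|G|\le C_m2^n\prod_{i\in B}k_i^{-1/2}.$$

*Proof.* For $\sigma\in G$, let $x^\sigma$ attain $U(Q_\sigma)$. Write the relaxed objective as

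$$\Phi_\sigma(y)=\sum_{i\in B}\ell_{I_i}(y_i)+\sum_{j\notin B}\hat f_j(y_j).$$

This formula also defines $\Phi_\sigma$ on the rectangle $Q_\sigma^+$ obtained by enlarging each $I_i$ to $[\alpha_i,\beta_i]$.

*Step 1: the ends of the enlarged sides have low relaxed value.* We claim that

$$y\in\mathcal C\cap Q_\sigma^+\ \text{ and }\ y_i\in\{\alpha_i,\beta_i\}\text{ for some }i\in B\quad\Longrightarrow\quad\Phi_\sigma(y)<p^\star.\tag{9}$$

The functions $g_{I_i}$ are nonnegative on $[\alpha_i,\beta_i]$ and the cells are good, so

$$\sum_{i\in B}f_i(y_i)\ge\sum_{i\in B}\ell_{I_i}(y_i)-mR+D.$$

Replace the sides $I_i$ of $Q_\sigma$ by the points $y_i$. All sides now have nonconvexity at most $\tau$, so Lemma 3 applies with the empty set of deep sides. It gives $p^\star\ge\Phi_\sigma(y)-mR+D-m\tau>\Phi_\sigma(y)$, proving (9).

If the columns $A_i$, $i\in B$, were dependent, we could move from $x^\sigma$ along a null vector of $A$ supported on $B$, without decreasing $\Phi_\sigma$, until (9) was contradicted. So $(v_i)_{i\in B}$ is a basis.

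*Step 2: two relaxed solutions are close where their patterns agree.* Let $\sigma,\sigma'\in G$, $x=x^\sigma$ and $x'=x^{\sigma'}$. Let $S$ be any set of coordinates outside $B$ on which $\sigma$ and $\sigma'$ agree, and let $e$ be either $0$ or $A(x'-x)$. Define $d\in\mathbf R^n$ by $d_j=x_j'-x_j$ on $S$, $d_j=0$ outside $S\cup B$, and $Ad=e$. By Step 1, this determines $d$ on $B$.

We claim that $|d_i|\le\beta_i-\alpha_i$ for all $i\in B$. For $t\in[0,1]$, both $A(x+td)$ and $A(x'-td)$ lie in $K$, and the coordinates outside $B$ stay in their sides. If the claim fails, there are first times $t,t'\in(0,1)$ at which $x+td$ and $x'-t'd$, respectively, satisfy the hypothesis of (9). The function

$$\psi(u)=\sum_{i\in B}\ell_{I_i}(x_i+ud_i)+\sum_{j\in S}\hat f_j(x_j+ud_j)$$

is concave on $[0,1]$. By (9),

$$\begin{aligned}\psi(t)-\psi(0)&=\Phi_\sigma(x+td)-\Phi_\sigma(x)<0,\\ \psi(1-t')-\psi(1)&=\Phi_{\sigma'}(x'-t'd)-\Phi_{\sigma'}(x')<0.\end{aligned}$$

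By concavity, the first line implies $\psi(1)<\psi(0)$ and the second implies $\psi(0)<\psi(1)$. This contradiction proves the claim.

Taking $S=\emptyset$ and $e=A(x'-x)$ gives $\|A(x'-x)\|_B\le1$. The coordinates in $B$ contribute a vector of norm at most $1$ to $A(x'-x)$, so

$$\Big\|\sum_{j\notin B}A_j(x_j'-x_j)\Big\|_B\le2.\tag{10}$$

Taking $e=0$ gives $\|\sum_{j\in S}A_j(x_j'-x_j)\|_B\le1$ for every allowed $S$. For each of the $m$ basis coordinates, apply this to the positive terms and the negative terms separately. Summing gives

$$\sum_{j\notin B:\ \sigma_j=\sigma_j'}\|A_j\|_B\,|x_j'-x_j|\le2m.\tag{11}$$

*Step 3: reduction to a sum of independent vectors.* Among subcubes $\Gamma$ of the cube of bit vectors, choose one that maximizes $(2/3)^h|G\cap\Gamma|/|\Gamma|$, where $h$ is the number of fixed coordinates of $\Gamma$. Let $G'=G\cap\Gamma$. Comparison with the whole cube gives

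$$\frac{|G|}{2^{n-m}}\le\left(\frac23\right)^h\frac{|G'|}{|\Gamma|}.\tag{12}$$

Comparison with the halves of $\Gamma$ shows that a free coordinate takes each value on at most $3/4$ of $G'$, and hence on at least $1/4$ of it. A fixed coordinate takes its value on all of $G'$.

For each value $b$ that occurs in coordinate $j$, let $\bar x_j^b$ be the average of $x_j^\sigma$ over those $\sigma\in G'$ with $\sigma_j=b$. Fix $\sigma\in G'$ and average (11) over $\sigma'\in G'$. By the triangle inequality,

$$\sum_{j\notin B}\|A_j\|_B\,\big|x_j^\sigma-\bar x_j^{\sigma_j}\big|\le8m.$$

Together with (10), this places all the vectors $X(\sigma)=\sum_{j\notin B}A_j\bar x_j^{\sigma_j}$, for $\sigma\in G'$, in a single $\|\cdot\|_B$-ball of radius $8m+2\le10m$.

On $\Gamma$, the vector $X(\sigma)$ is a constant plus $\sum_j\sigma_j(\bar x_j^1-\bar x_j^0)A_j$, summed over the free coordinates. Moreover $\bar x_j^1-\bar x_j^0\ge\beta_j-\alpha_j$. Condition on the free coordinates with $v_j=0$, and apply Lemma 5 with at most $h+m$ indices omitted. We get

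$$\frac{|G'|}{|\Gamma|}\le C_m(2m+h)^{m/2}\prod_{i\in B}k_i^{-1/2}.$$

Since $(2/3)^h(2m+h)^{m/2}=O_m(1)$, the lemma follows from (12). □

**Number of leaves.** We now prove Theorem 3 in the remaining case $r<R$.

Each coarse grid has $O_m(\tau^{-1/2})=O_m(n^m)$ cells. By Lemma 4, the first stage has

$$O_m\big(2^n(n\cdot n^m)^{m+1}\big)=O_m\big(2^nn^{(m+1)^2}\big)$$

leaves.

A second-stage leaf is determined by its pattern and its at most $m$ inner sides. Indeed, the inner sides lying within $[\alpha_i,\beta_i]$ identify the rectangle from which the second peeling started, and Lemma 4 then identifies the leaf. Each fine grid has $O_m(\epsilon^{-1/2})$ cells.

Call a fine cell *bad* if it is not contained in a good coarse cell. If a coarse cell $I=[a,b]\subseteq[\alpha,\beta]$ is not good, then $\rho[\alpha,b]<D$ or $\rho[a,\beta]<D$, by Lemma 2. Taking the extreme cell of each kind shows that all such cells lie in two intervals of nonconvexity less than $D$. The intervals $[0,\alpha]$ and $[\beta,z]$ also have nonconvexity at most $D$. Since $\tau^{1/4}r^{-1/2}>1$, Lemma 1 bounds the number of bad cells in each coordinate by some $M'\ge1$ with

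$$M'=O_m\big(\tau^{1/4}r^{-1/2}\big)=O_m\big(n^{-m/2}\epsilon^{-1/2}\big).$$

So the number of second-stage leaves with fewer than $m$ inner sides, or with a bad inner side, is

$$O_m\big(2^nn^m\epsilon^{-(m-1)/2}M'\big)=O_m\big(2^n(n/\epsilon)^{m/2}\big).$$

Every other second-stage leaf comes from a live rectangle $Q_\sigma$ with $m$ good sides. For each $B$ there are $O_m(\epsilon^{-m/2})$ choices of fine cells, and Lemma 6 bounds the number of $\sigma$ for each choice. Summing over bases $B$ gives at most

$$C_m2^n\epsilon^{-m/2}\sum_B\prod_{i\in B}k_i^{-1/2}\le C_m2^n\epsilon^{-m/2}\big(2\sqrt{mn}\big)^m=O_m\big(2^n(n/\epsilon)^{m/2}\big)$$

leaves. Adding the three counts proves Theorem 3. □

## C Many constraints

We prove Theorem 4. Constants in this section may depend on $n$ and $m$.

Adding vacuous constraints shows that $N$ is nondecreasing in $m$. So Theorem 1, with $\min\{m,\lfloor n/2\rfloor\}$ constraints, gives the lower bound. Theorem 2 gives the upper bound when $m\le n/2$. It remains to show that $N=O(\epsilon^{-\lfloor n/2\rfloor/2})$ for every $m$.

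**The tree.** Split each coordinate at $z_i$, and fix one of the resulting rectangles $Q_0$. Let $B$ be the set of coordinates whose side is $[0,z_i]$, and let $k=|B|$. The envelopes of the other coordinates are exact.

For $r=1,\frac12,\frac14,\dots$, a *level $r$ rectangle* has a cell of $P_r$ as its side in each coordinate of $B$, and agrees with $Q_0$ elsewhere. Thus $Q_0$ has level $1$. As long as $nr>\epsilon$, split each level $r$ rectangle with $U(Q)\ge p^\star$ into level $r/2$ rectangles. By Lemma 1, this creates at most $32^n$ pieces each time. At the last level the total envelope error is at most $nr\le\epsilon$, so the tree is an $\epsilon$-certificate.

**Surviving rectangles.** There are $O(r^{-k/2})$ level $r$ rectangles in all. We show that only $O(r^{-(n-k)/2})$ of them have $U(Q)\ge p^\star$.

Let $Q$ be one of these, with sides $I_i$ and relaxed solution $x$. For $i\in B$, put

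$$W_i=\{t\in[0,z_i]:f_i(t)-\ell_{I_i}(t)\le nr\}.$$

This is an interval containing $I_i$, on which $f_i-\ell_{I_i}$ takes values in $[-r,nr]$. By Lemma 1, it meets at most $16(n+1)$ cells.

Let $T$ be the slice of the polytope $\mathcal C\cap Q_0$ obtained by fixing the coordinates outside $B$ at their values in $x$. Let $y$ be a vertex of $\{y\in T:y_i\in W_i\text{ for }i\in B\}$ that maximizes $\sum_{i\in B}\ell_{I_i}(y_i)$.

If $f_i(y_i)-\ell_{I_i}(y_i)=nr$ for some $i\in B$, then $F(y)\ge U(Q)+nr-(k-1)r>p^\star$, which is impossible. So the restrictions $y_i\in W_i$ remove nothing from $T$ near $y$, and $y$ is a vertex of $T$. Since $T$ is cut out by $n-k$ equations, $y$ lies in a face of $\mathcal C\cap Q_0$ of dimension at most $n-k$.

This polytope has $O(1)$ faces. The $O(r^{-1/2})$ grid hyperplanes divide a face of dimension $d$ into $O(r^{-d/2})$ pieces, so that face meets $O(r^{-d/2})$ level $r$ rectangles. Finally, $Q$ is within $16(n+1)$ cells, in each coordinate, of a rectangle containing $y$. This gives the bound $O(r^{-(n-k)/2})$.

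Since $\min\{k,n-k\}\le\lfloor n/2\rfloor$, level $r$ contributes $O(r^{-\lfloor n/2\rfloor/2})$ rectangles. Summing this geometric series, and summing over the at most $2^n$ choices of $Q_0$, proves Theorem 4. □
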